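# Optimal compression of dependence structures using copula trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a $d$-variate copula can be approximated, in the uniform norm, by a copula whose density is constant on the $N$ leaves of a tree. The dimension $d\ge 2$ is fixed. Over a ball of $s$-Hölder densities, $0<s\le1$, the worst error has exact order $N^{-1-s/d}$, with no logarithmic factor. The exact order is $N^{-1-1/d}$ for each nonsingular Gaussian or Student copula and each Clayton copula with positive parameter, provided that no component is independent of the others. For smooth nondegenerate densities, grids cannot beat $N^{-2/d}$, and neither can population least-squares weights on any partition, even after mixing trees. For smooth positive densities, one tree attains both $N^{-1-1/d}$ and an integrated square error of order $N^{-2/d}$. Over Hölder balls, the analogous pair of rates is unattainable when $d>2s+2$. Finally, for a Hölder density of known regularity that is bounded away from zero, we construct a rank-based tree copula that is asymptotically equivalent to the empirical copula once $N/n^{d/(2d+2s)}\to\infty$.

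## 1. Introduction

Copulas with piecewise constant densities are easy to store, evaluate and simulate. The usual example is the checkerboard copula, a classical tool for approximation [12], risk aggregation [5], computation of dependence measures [15] and minimum information modeling [9]. Its weakness is its size: for a smooth copula, $N$ cells typically give a uniform error of order $N^{-2/d}$. Discrepancy theory offers another route. Every distribution on the cube lies within $O(N^{-1}(\log N)^{d-1/2})$ of one with $N$ atoms [1], and replacing the atoms by small cubes placed according to their ranks gives a copula with an error of the same order. This discards the density, however, and $N$ atoms can never come closer than $1/(2N)$ to a copula.

Laverny, Masiello, Maume-Deschamps and Rullière [11] proposed to replace the grid by a tree, following the density estimation trees of [14], and named compression as one application. Their Copula Recursive Tree (CORT) chooses its weights by least squares under the copula constraints. In their experiments it scores well on criteria based on the density and less well on criteria based on the distribution function. Their forests also pull dependence measures toward independence. This raises two questions. How accurate can a tree copula with $N$ leaves be? Must accuracy of the distribution function be traded against accuracy of the density?

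Our main result, Theorem 1, shows that a tree can gain a full power of $N$. If the lower Darboux sums of the density on nested grids with $N$ cells converge at the rate $N^{-s/d}$, then a tree copula with $N$ leaves has uniform error $O(N^{-1-s/d})$ and total variation error $O(N^{-s/d})$. The exponent exceeds one in every dimension. It is optimal over Hölder balls and for standard families with unbounded densities. We then show that, for smooth nondegenerate densities, population least-squares weights lose this gain on every partition. For smooth positive densities, other weights recover it while keeping the order of the integrated square error.

For signed sums of overlapping boxes, rates without logarithms are familiar from optimized sparse grids [4, 8]. The difficulty here is that the boxes must be disjoint, the weights nonnegative and the margins exactly uniform. We borrow several tools:

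- Carathéodory reduction of positive measures, as in cubature [13];
- the dyadic decomposition of orthants from discrepancy theory [2];
- Roth's argument with empty boxes [16];
- the idea of shifting histogram edges [17];
- a metric estimate for Kronecker sequences in the spirit of [19].

Our statistical result is a form of the plug-in property of [3], subject to a limit on the size of the estimator.

The plan is the following. Section 2 fixes the notation and gives lower bounds. Section 3 proves the main theorem. Section 4 treats the integrated square error, Section 5 treats estimation from ranks, and Section 6 concludes.

## 2. Tree copulas

### 2.1. Definitions

Let $\mathbb I=[0,1]^d$, $d\ge2$, and let $\lambda$ be Lebesgue measure. A box is a product of intervals. We identify a finite signed measure $\mu$ on $\mathbb I$ with its distribution function and set $\|\mu\|_\infty=\sup_u|\mu([0,u])|$. The densities of $C$ and $F$ are denoted by $c$ and $f$. For absolutely continuous $\mu$, inclusion–exclusion gives

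$$|\mu(R)|\le 2^d\|\mu\|_\infty\qquad\text{for every box }R. \tag{1}$$

For $D\subset\{1,\dots,d\}$, let $\partial_D=\prod_{j\in D}\partial_j$. Every $\phi\in\mathcal C^d(\mathbb I)$ satisfies

$$\phi(x)=\sum_{D}(-1)^{|D|}\int \partial_D\phi(z_D,\mathbf 1)\,\mathbb 1_{x_D\le z_D}\,dz_D . \tag{2}$$

Integrating (2) gives the Koksma–Hlawka inequality

$$\Big|\int\phi\,d\mu\Big|\le V(\phi)\|\mu\|_\infty,\qquad V(\phi)=\sum_D\int|\partial_D\phi(z_D,\mathbf 1)|\,dz_D. \tag{3}$$

**Definition 1 (Tree copula).** A tree is a partition of $\mathbb I$ obtained by repeatedly cutting a box in two with a hyperplane orthogonal to an axis. Its boxes are called leaves. We denote by $\mathcal T_N$ the set of copulas whose density is constant on each leaf of some tree with at most $N$ leaves, and put

$$E_N(C)=\inf_{F\in\mathcal T_N}\|F-C\|_\infty .$$

These are piecewise linear copulas in the sense of [11]. A simple split of [11] cuts several coordinates at one breakpoint, and is a succession of such cuts.

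For $0<s\le1$ and $L>0$, let $\mathcal H(s,L)$ be the set of copulas whose density satisfies $|c(u)-c(v)|\le L\max_j|u_j-v_j|^s$. For an individual copula we use the following condition.

**Hypothesis 1 (Nondegeneracy).** On some closed cube $U\subset\mathbb I$ of positive volume, the density $c$ is continuously differentiable and none of $\partial_1c,\dots,\partial_dc$ vanishes.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that may depend on $d$ and on the copula or class under study, but never on $N$ or $n$.

### 2.2. Lower bounds

The bounds of this subsection require neither a tree structure nor the copula constraints.

**Proposition 1 (One copula).** Let $C$ satisfy Hypothesis 1, and let $f$ be constant on each box of a partition of $\mathbb I$ into at most $N$ boxes. Then

$$\|F-C\|_\infty\gtrsim N^{-1-1/d},\qquad \|f-c\|_2^2\gtrsim N^{-2/d}.$$

If the partition is a product grid, regular or not, then $\|F-C\|_\infty\gtrsim N^{-2/d}$.

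*Proof.* Let $a=\min_j\min_U|\partial_jc|>0$. Consider a box $R\subset U$ whose $j$th side has length $w$, and let $R^\pm$ be its two halves in that direction. Then $|C(R^+)-C(R^-)|\ge aw\lambda(R)/4$. If $f$ does not depend on $u_j$ in $R$, then $F(R^+)=F(R^-)$, and (1) gives

$$\|F-C\|_\infty\gtrsim w\lambda(R). \tag{4}$$

Some leaf meets $U$ in a box $R$ of volume at least $\lambda(U)/N$. Its longest side has length at least $\lambda(R)^{1/d}$, which proves the first bound.

For any leaf $\ell$, integration along the longest side of $\ell\cap U$ gives $\int_{\ell\cap U}(f-c)^2\ge a^2\lambda(\ell\cap U)^{1+2/d}/12$. Summing and using convexity proves the second bound.

In a grid, some coordinate $j$ has at most $N^{1/d}$ intervals. One of them meets the $j$th side of $U$ in a length $w\gtrsim N^{-1/d}$. Apply (4) to the corresponding slab of $U$. ∎

**Proposition 2 (Hölder balls).** For every $N$ there is $C\in\mathcal H(s,L)$, with $c\ge1/2$, such that every linear combination $f$ of $N$ indicators of boxes satisfies

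$$\|F-C\|_\infty\gtrsim N^{-1-s/d},\qquad \|f-c\|_1\gtrsim N^{-s/d}.$$

*Proof.* Let $m$ be the least integer with $m^d\ge2^{d+1}N$. Put

$$\psi(u)=\prod_{j=1}^d\sin(2\pi mu_j),\qquad c=1+\eta m^{-s}\psi,$$

where $\eta=\eta(d,L)>0$ is small. This defines a copula in $\mathcal H(s,L)$ with $c\ge 1/2$.

The $N$ boxes have at most $2^dN$ vertices. Hence at least half of the open cubes of the regular grid of side $1/m$ contain no vertex. Let $Q$ be such a cube. Each of the boxes either misses $Q$ or crosses it completely in some direction, so $\int_Qf\operatorname{sign}\psi=0$. Therefore

$$\int_Q(c-f)\operatorname{sign}\psi=\eta(2/\pi)^dm^{-s-d}.$$

The left side is a signed sum of the masses that $C-F$ gives to $2^d$ boxes, so (1) gives the first bound. Summing over the cubes $Q$ gives the second. ∎

## 3. Compression

### 3.1. Sparse weights on a grid

**Definition 2 (Nested grids).** For each coordinate, start from $[0,1]$ and cut every interval in two at each level, not necessarily at its midpoint. A dyadic box of shape $\mathbf k=(k_1,\dots,k_d)$ is a product of intervals of levels $k_1,\dots,k_d$. The cells of level $K$ are the boxes of shape $(K,\dots,K)$.

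We write $|\mu|$ for the mass of a nonnegative measure. The next proposition is the basic step. Its losses involve the logarithm of the compression ratio, rather than the logarithm of the size of the grid.

**Proposition 3 (Sparse weights).** Let $\mu\ge0$ be uniform on each cell of level $K$. Let $M$ be a power of two with $2^K\le M\le2^{dK}$, and put $t=\log_2(2^{dK}/M)$. There is a measure $\mu'\ge0$, uniform on each cell of level $K$ and with the same one-dimensional margins as $\mu$, that charges at most $A_d(1+t)^dM$ cells and satisfies

$$\|\mu'-\mu\|_\infty\le(1+t)^d\,|\mu|/M .$$

The constant $A_d$ depends only on $d$.

*Proof.* We consider only shapes with all $k_j\le K$. The height of a shape is $e=\sum_j(K-k_j)$. There are at most $(1+e)^{d-1}$ shapes of height $e$, each with $2^{dK-e}$ boxes. There are at most $(1+t)^d$ shapes of height at most $t$.

A child of a box is obtained by raising one $k_j$ by one. Put $\eta=|\mu|/M$, and call a box heavy if its $\mu$-mass exceeds $\eta$. Each shape has at most $M$ heavy boxes.

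Let $\mathcal B$ consist of all boxes of height at least $t$ and all children of heavy boxes. A child of height less than $t$ has a parent of height at most $t$. Thus

$$\#\mathcal B\le\sum_{e\ge t}(1+e)^{d-1}2^{dK-e}+2d(1+t)^dM\le A_d(1+t)^dM .$$

The vector $(\mu(R))_{R\in\mathcal B}$ is a nonnegative combination of the incidence vectors of the cells. By Carathéodory's theorem for cones, at most $\#\mathcal B$ cells suffice to represent it. This defines $\mu'$, with $\mu'=\mu$ on $\mathcal B$.

A slab of level $K$ in one coordinate and level zero in the others has height $(d-1)K\ge t$, so its mass is preserved. Both measures have constant marginal density on each such slab. Their margins therefore agree.

We claim that $|\mu'(R)-\mu(R)|\le\eta$ for every dyadic box $R$. Join $\mathbb I$ to $R$ by a chain in which each box is a child of the preceding one. If all boxes before $R$ are heavy, then $R\in\mathcal B$. Otherwise let $R'$ be the first box of the chain that is not heavy. It belongs to $\mathcal B$, so $\mu'(R')=\mu(R')\le\eta$. Both masses of $R\subset R'$ then lie in $[0,\eta]$, which proves the claim.

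If $u$ is a vertex of the grid of level $K$, binary expansion in each coordinate writes $[0,u]$ as a disjoint union of dyadic boxes, with at most one box of each shape. Boxes of height at least $t$ contribute no error. The others contribute at most $(1+t)^d\eta$ in total. Both distribution functions are multilinear on each cell, so the bound holds for all $u$. ∎

### 3.2. Full procedure

**Definition 3 (Deficiency).** Given a copula density $c$ and nested grids, let $\underline c_K$ be equal, on each cell of level $K$, to the essential infimum of $c$ on that cell. The deficiency of $C$ at level $K$ is

$$\omega_K(C)=1-\int\underline c_K .$$

The density need not be bounded, continuous or positive.

**Theorem 1 (Compression).** Let $0<s\le1$. Suppose that, for some nested grids, $\omega_K(C)\le L2^{-sK}$ for all $K\ge0$. Then for every $N\ge1$ there is $F\in\mathcal T_N$ such that

$$\|F-C\|_\infty\le AL\,N^{-1-s/d},\qquad\|f-c\|_1\le AL\,N^{-s/d},$$

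where $A$ depends only on $d$ and $s$.

*Proof.* All implicit constants in this proof depend only on $d$ and $s$. Fix an integer $K_0\ge1$ and put

$$N_0=2^{dK_0},\qquad l_*=\lfloor K_0/2\rfloor,\qquad K_1=K_0+l_*,\qquad M_l=N_02^{-\lceil sl/2\rceil}.$$

For $0\le l\le l_*$ we have $l+\lceil sl/2\rceil\le2l\le(d-1)K_0$. Hence

$$2^{K_0+l}\le M_l . \tag{5}$$

The functions $\underline c_K$ increase with $K$, so $C$ is a sum of nonnegative measures:

$$C=\underline c_{K_0}\lambda+\sum_{l=1}^{l_*}\mu_l+\rho,\qquad \mu_l=(\underline c_{K_0+l}-\underline c_{K_0+l-1})\lambda,\qquad\rho=(c-\underline c_{K_1})\lambda .$$

We keep the first term and compress the others separately.

*The layers.* We have $|\mu_l|\le\omega_{K_0+l-1}\lesssim LN_0^{-s/d}2^{-sl}$. By (5), Proposition 3 applies to $\mu_l$ with $K=K_0+l$ and $M=M_l$, and then $t\le(d+1)l$. It gives a measure $\mu_l'$ with the same margins such that

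$$\#\{\text{charged cells}\}\lesssim(1+l)^d2^{-sl/2}N_0,\qquad\|\mu_l'-\mu_l\|_\infty\lesssim(1+l)^d2^{-sl/2}LN_0^{-1-s/d}. \tag{6}$$

*The remainder.* The margins of $C$ are uniform. Hence each marginal density of $\rho$ is constant on the intervals of level $K_1$.

Put $M=M_{l_*}$. In each coordinate, add $M-1$ quantiles of the margin of $\rho$ to the cuts of level $K_1$, so that each resulting slab has $\rho$-mass at most $|\rho|/M$. By (5) there are at most $2M$ intervals. Add arbitrary cuts to obtain exactly $2M$, and call the product the fine grid.

Let $\bar\rho$ be obtained by averaging $\rho$ over each fine cell. It has the same margins as $\rho$, and $\|\bar\rho-\rho\|_\infty\le d|\rho|/M$.

Merging consecutive intervals in pairs makes the fine grid the level $K_2=\log_2(2M)$ of a new system of nested grids. Apply Proposition 3 to $\bar\rho$ in this system, with $2M$ in place of $M$. Then $t=(d-1)K_2\lesssim1+l_*$, and $|\rho|\le LN_0^{-s/d}2^{-sl_*}$. We obtain a measure $\rho'$ with the margins of $\rho$, for which the number of charged cells and $\|\rho'-\rho\|_\infty$ satisfy (6) with $l=l_*$.

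*The copula.* Define

$$F=\underline c_{K_0}\lambda+\sum_{l=1}^{l_*}\mu_l'+\rho' .$$

This measure is nonnegative and has the margins of $C$, so it is a copula. Summing (6) gives $\|F-C\|_\infty\lesssim LN_0^{-1-s/d}$. Both $f$ and $c$ dominate $\underline c_{K_0}$, so $\|f-c\|_1\le2\omega_{K_0}\le2LN_0^{-s/d}$.

*The tree.* Start with the $N_0$ cells of level $K_0$. For each cell charged by $\mu_l'$, split each of its $l$ ancestors of levels $K_0,\dots,K_0+l-1$ into its $2^d$ subcells, unless this has already been done. This adds at most $2^dl$ leaves per charged cell.

Each cell charged by $\rho'$ lies in a cell of level $K_1$, which we reach in the same way. From there, keep cutting every box that strictly contains a charged fine cell, at a median hyperplane of the fine grid. Each charged cell is isolated after at most $dK_2$ cuts.

The density $f$ is constant on the resulting leaves. By (6), their number is at most a constant times

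$$N_0+\sum_{l\ge0}(1+l)^{d+1}2^{-sl/2}N_0\lesssim N_0 .$$

For large $N$, choose $K_0$ as large as this count allows, so that $N_0\asymp N$. For the remaining bounded values of $N$, use the independence copula. Its errors are at most $2\omega_0\le2L$. ∎

### 3.3. Examples

**Corollary 1 (Hölder densities).** For $0<s\le1$ and $L>0$,

$$\sup_{C\in\mathcal H(s,L)}E_N(C)\asymp N^{-1-s/d}.$$

*Proof.* On the regular dyadic grids, $\omega_K\le L2^{-sK}$. Apply Theorem 1 and Proposition 2. ∎

Irregular grids allow us to include tail dependence. Write $\bar u_j=u_j(1-u_j)$.

**Corollary 2 (Unbounded densities).** Suppose that $c$ is positive and continuously differentiable on $(0,1)^d$, and that for some $L_0$,

$$|\partial_j\log c(u)|\le L_0\,\bar u_j^{-1}\max_i\bar u_i^{-1/4},\qquad j=1,\dots,d. \tag{7}$$

Then $E_N(C)\lesssim N^{-1-1/d}$. Under Hypothesis 1 as well, $E_N(C)\asymp N^{-1-1/d}$.

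The exact order holds in particular for Clayton copulas with positive parameter and for Gaussian and Student copulas with nonsingular correlation matrix, provided that no component is independent of the others.

*Proof.* At level $K$, put $h=2^{-K}$ and cut each coordinate at the points $\sin^2(\pi ih/2)$, $0\le i\le2^K$. The two extreme intervals have length $O(h^2)$. The cells with an extreme side therefore have total $C$-mass $O(h^2)$.

On any other interval, $\bar u_j$ varies by a factor of at most four, and the length is $O(h\bar u_j^{1/2})$. For $u$ in a cell with no extreme side, (7) gives

$$1-\frac{\underline c_K(u)}{c(u)}\le\log\frac{c(u)}{\underline c_K(u)}\lesssim h\sum_{i,j}\bar u_j^{-1/2}\bar u_i^{-1/4}\lesssim h\sum_j\bar u_j^{-3/4}.$$

The last sum is $C$-integrable because the margins are uniform. Thus $\omega_K\lesssim2^{-K}$, and Theorem 1 and Proposition 1 apply.

It remains to check the three families. For the Clayton copula with parameter $\theta>0$,

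$$u_j\,\partial_j\log c=-(1+\theta)+(1+d\theta)\frac{u_j^{-\theta}}{\sum_iu_i^{-\theta}-d+1},$$

which is bounded.

For the other two families, let $x_j$ be the marginal normal or Student quantile at $u_j$. In the Gaussian case, $|\partial\log c/\partial x_j|\lesssim|x|\lesssim\max_i\bar u_i^{-1/4}$ and $dx_j/du_j\lesssim\bar u_j^{-1}$. In the Student case, $|\partial\log c/\partial x_j|\lesssim(1+|x_j|)^{-1}$ and $dx_j/du_j\lesssim(1+|x_j|)\bar u_j^{-1}$. This proves (7).

All three densities are analytic on the open cube. If no component is independent of the others, no $\partial_jc$ vanishes identically. Their product is then nonzero somewhere, which gives Hypothesis 1. ∎

**Remark 1.** By (3), the tree of Theorem 1 also approximates $\int\phi\,dC$ at the rate $N^{-1-s/d}$ for every $\phi\in\mathcal C^d(\mathbb I)$. This includes all pairwise Spearman coefficients.

## 4. The integrated square error

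Theorem 1 controls the density in $L^1$, and its tree may have small leaves with large density. We now turn to the squared $L^2$ loss on which CORT is based.

### 4.1. Least-squares weights and bagging

Given a partition, call *least-squares density* the $L^2$ projection of $c$ onto either of two sets: all functions that are constant on the leaves, or all copula densities that are constant on the leaves. These are the population versions of the weights used in [14] and [11], respectively.

**Proposition 4 (Limit of least squares).** Let $c\in\mathcal C^d(\mathbb I)$ satisfy Hypothesis 1. Let $f=\sum_bw_bf_b$ be any convex combination of least-squares densities, each on an arbitrary partition into at most $N$ boxes. Then

$$\|F-C\|_\infty\gtrsim N^{-2/d}.$$

*Proof.* Each $f_b$ is the projection of $c$ onto a closed convex set that contains the constant $1$. Hence $\langle c-f_b,f_b-1\rangle\ge0$, and

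$$\langle c-f,c-1\rangle=\sum_bw_b\big\{\|c-f_b\|_2^2+\langle c-f_b,f_b-1\rangle\big\}\ge\sum_bw_b\|c-f_b\|_2^2. \tag{8}$$

The right side is at least a constant times $N^{-2/d}$, by Proposition 1. The left side is at most $V(c-1)\|F-C\|_\infty$, by (3). ∎

**Remark 2.** For $c(u,v)=1+\theta(1-2u)(1-2v)$ with $0<\theta\le1$, and copula densities $f_b$, the left side of (8) equals $\theta/3$ times the Spearman coefficient of $C$ minus that of $F$. Every such forest therefore underestimates the coefficient. This agrees with the direction of the bias reported in [11].

### 4.2. Staggered splits

For smooth positive densities, a constant factor in the integrated square error is enough to remove this obstacle. We make one simple split in each cell of a regular grid, with a different breakpoint in each cell, and then correct the margins.

**Theorem 2 (Both losses).** Let $c\in\mathcal C^{3d}(\mathbb I)$ be a copula density that is positive on the closed cube. For every $N$ there is $F\in\mathcal T_N$ such that

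$$\|F-C\|_\infty\lesssim N^{-1-1/d},\qquad\|f-c\|_2^2\lesssim N^{-2/d}.$$

Under Hypothesis 1, both orders are optimal.

*Proof.* Optimality is Proposition 1. For the upper bounds, it suffices to construct, for each large integer $m$, a tree copula with $O(m^d)$ leaves whose errors are $O(h^{d+1})$ and $O(h^2)$, where $h=1/m$.

*An unbiased split.* Put $\chi_t(y)=\mathbb 1_{y>t}-(1-t)$. Then $\int_0^1\chi_t(y)\,dy=0$, and every $\phi\in\mathcal C^1[0,1]$ satisfies

$$\phi(y)=\int_0^1\phi+\int_0^1\phi'(t)\chi_t(y)\,dt .$$

Index the grid cells by $\mathbf i\in\{0,\dots,m-1\}^d$, and write their points as $h(\mathbf i+y)$ with $y\in[0,1]^d$. For $x\in[0,1-h]^d$, define

$$g_D(x,t_D)=\int\partial_Dc\big(x+h(t_D,y_{D^c})\big)\,dy_{D^c},$$

$$f_{\mathbf i}(y;t)=\sum_Dh^{|D|}g_D(h\mathbf i,t_D)\prod_{j\in D}\chi_{t_j}(y_j).$$

Applying the one-dimensional identity in each coordinate gives

$$c\big(h(\mathbf i+y)\big)=\int_{[0,1]^d}f_{\mathbf i}(y;t)\,dt. \tag{9}$$

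For each $t$, the function $f_{\mathbf i}(\cdot;t)$ is constant on the boxes of the simple split at $t$. It has the same mean as $c$ on the cell and differs from $c$ by $O(h)$.

*The breakpoints.* Let $\alpha$ be a $d\times d$ matrix with entries in $[0,1]$. For $\mathbf z\in\mathbb Z^d\setminus\{0\}$, put

$$\Gamma(\mathbf z)=\prod_{r=1}^d\operatorname{dist}\Big(\sum_jz_j\alpha_{jr},\mathbb Z\Big)^{-1},\qquad\pi(\mathbf z)=\prod_j\max(1,|z_j|).$$

With $\varepsilon=1/(2d)$, we can choose $\alpha$ so that

$$\sum_{\mathbf z\ne0}\Gamma(\mathbf z)\,\pi(\mathbf z)^{-1-\varepsilon}<\infty. \tag{10}$$

Indeed, take independent uniform entries and $q\in(1/(1+\varepsilon),1)$. For fixed $\mathbf z\ne0$, the $d$ sums in $\Gamma(\mathbf z)$ are independent and uniform modulo one. Hence $\mathbb E\,\Gamma(\mathbf z)^q$ is finite and does not depend on $\mathbf z$. The $q$th powers of the terms in (10) thus have a finite expected sum. Since $q<1$, (10) holds almost surely.

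Fix such a matrix. Let $t_{\mathbf i}$ be the fractional part of $\alpha\mathbf i$, and let $f^0$ equal $f_{\mathbf i}(\cdot;t_{\mathbf i})$ on cell $\mathbf i$. Summing geometric series shows that, for every box $J$ of indices,

$$\Big|\sum_{\mathbf i\in J}\exp(2\pi\mathrm i\,\mathbf z\cdot t_{\mathbf i})\Big|\le\Gamma(\mathbf z). \tag{11}$$

*The distribution function.* Fix $u=h(\mathbf i^0+v)$, with $v\in[0,1]^d$. We use (9) to expand $(F^0-C)([0,u])$ according to $D$. The term $D=\emptyset$ cancels.

For $D\ne\emptyset$, only cells with $\mathbf i_D=\mathbf i_D^0$ contribute, because $\chi_t$ has mean zero. The corresponding term is

$$h^{d+|D|}\sum_{\mathbf i:\,\mathbf i_D=\mathbf i_D^0}\ \prod_{r\notin D}w_r(i_r)\Big\{G(h\mathbf i,t_{\mathbf i,D})-\int G(h\mathbf i,t_D)\,dt_D\Big\}. \tag{12}$$

Here $w_r(i)$ equals $1$, $v_r$ or $0$ according as $i<i_r^0$, $i=i_r^0$ or $i>i_r^0$, and

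$$G(x,t_D)=g_D(x,t_D)\prod_{j\in D}\{v_jt_j-\min(v_j,t_j)\}.$$

Each factor in this product is continuous in $t_j$, vanishes at $0$ and $1$, and has a derivative of uniformly bounded variation. So $G(x,\cdot)$ extends to a continuous periodic function. Two integrations by parts in each $t_j$ show that its Fourier coefficient $\widehat G(x,\mathbf z)$ is $O(\pi(\mathbf z)^{-2})$, uniformly in $x$, $v$ and $h$. The same bound holds for its derivatives $\partial_{D'}$ in $x$, for $D'\subset D^c$. At most three derivatives of $c$ in each coordinate are used.

Insert the Fourier series in (12). The zero frequency cancels. For each other frequency, write $w_r$ as an average of two indicators of intervals, and expand $\widehat G$ by (2) in the variables $x_{D^c}$, on $[0,1-h]^{D^c}$. This expresses the sum over $\mathbf i$ as a superposition of sums of the form (11), with total weight $O(\pi(\mathbf z)^{-2})$. By (10), the expression (12) is $O(h^{d+|D|})$. Consequently,

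$$\|F^0-C\|_\infty\lesssim h^{d+1}. \tag{13}$$

*The marginal densities.* Let $e_j$ be the $j$th marginal density of $f^0$ minus one. On each grid interval, it has mean zero and at most $m^{d-1}$ jumps. Only $D=\{j\}$ contributes to it:

$$e_j\big(h(i+y)\big)=h^d\sum_{\mathbf i:\,i_j=i}\Big\{g_{\{j\}}(h\mathbf i,t_{\mathbf i,j})\chi_{t_{\mathbf i,j}}(y)-\int_0^1g_{\{j\}}(h\mathbf i,t)\chi_t(y)\,dt\Big\}.$$

Let $J$ be a box of indices, $\mathbf e_j$ the $j$th basis vector, and $H=m^d$. The Erdős–Turán inequality [10, Chapter 2], together with (11) and (10), gives

$$\sup_{0\le a\le1}\big|\#\{\mathbf i\in J:t_{\mathbf i,j}<a\}-a\,\#J\big|\lesssim\frac{\#J}{H}+\sum_{z=1}^H\frac{\Gamma(z\mathbf e_j)}{z}\lesssim H^\varepsilon=m^{1/2}.$$

The function $t\mapsto g_{\{j\}}(x,t)\chi_t(y)$ has uniformly bounded variation. So do its derivatives $\partial_{D'}$ in $x$, for $j\notin D'$. Expanding in $x$ by (2) and applying the one-dimensional form of (3), valid for functions of bounded variation, we obtain

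$$\sup|e_j|\lesssim h^{d-1/2}. \tag{14}$$

*Exact margins.* For each coordinate $j$ and index $i$, reserve the cell whose $j$th index is $i$ and whose other indices all equal $i+1$ modulo $m$. These $dm$ cells are distinct when $m\ge3$. On the cell reserved for $(j,i)$, subtract $h^{1-d}e_j(u_j)$ from $f^0$. Call the result $f$.

These corrections make the $j$th margin uniform. They do not affect the other margins, because $e_j$ has mean zero on each grid interval. By (14) they are $O(h^{1/2})$. Since $c$ is bounded away from zero, $f$ is a copula density for large $m$.

The reserved cells have total volume $dh^{d-1}\le dh$. Hence $\|f-c\|_2^2\lesssim h^2$.

For given $u$ and $j$, only the reserved cell in the slab containing $u_j$ changes the distribution function at $u$. The change is at most $|\int_0^{u_j}e_j|$, which is $O(h^{d+1})$ by (13).

Finally, the simple splits create at most $2^dm^d$ leaves. Each reserved cell needs $O(m^{d-1})$ further cuts, so the tree has $O(m^d)$ leaves. ∎

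### 4.3. Rough densities

On Hölder balls, the two losses can be incompatible.

**Proposition 5 (Trade-off).** Let $0<s\le1$, and let $k$ be an integer with $s+d/2<k<d$. Fix $L,\Lambda>0$. For every sufficiently large $N$ there is $C\in\mathcal H(s,L)$ such that, for all $F\in\mathcal T_N$,

$$\|f-c\|_2\le\Lambda N^{-s/d}\quad\Longrightarrow\quad\|F-C\|_\infty\gtrsim N^{-(s+k)/d}.$$

Such an integer $k$ exists exactly when $d>2s+2$.

*Proof.* Put $h=N^{-1/d}$ and $\beta=k/(d-k+2s)>1$. Let $b$ be a large constant. Implicit constants will not depend on $b$ until the last step. For large $N$, choose reciprocals of integers $H\in[h/(2b),h/b]$ and $W\in[b^\beta h,2b^\beta h]$. Define

$$c_0(u)=1+\eta W^s\cos\Big(\frac{2\pi}{W}\sum_{j=1}^du_j\Big),\qquad\phi(u)=\prod_{j=1}^k\sin\frac{2\pi u_j}{H},\qquad c=c_0+\eta H^s\phi .$$

Since $k\ge2$, this defines a copula in $\mathcal H(s,L)$ for small $\eta=\eta(d,L)$. The assumption on $f$ gives $\|f-c_0\|_2\lesssim h^s$.

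Call a leaf long if one of its sides has length at least $W$. Along that side, complete periods of the cosine cover at least half of the leaf. Therefore $\int_\ell(f-c_0)^2\ge\eta^2W^{2s}\lambda(\ell)/4$ on a long leaf $\ell$. The long leaves have total volume $O(b^{-2s\beta})$.

From any other leaf $\ell$, remove complete periods of length $H$ in each of the first $k$ coordinates. This leaves a box $\ell'$ with $\int_{\ell'}\phi=\int_\ell\phi$ and $\lambda(\ell')\le H^kW^{d-k}$. These boxes have total volume at most

$$NH^kW^{d-k}\lesssim b^{-k+\beta(d-k)}=b^{-2s\beta}.$$

Let $\Omega$ be the union of these boxes and the long leaves. Since $f$ is constant on each leaf,

$$\Big|\int(f-1)\phi\Big|\le\int_\Omega|f-1|\lesssim h^s\lambda(\Omega)^{1/2}+W^s\lambda(\Omega)\lesssim h^sb^{-s\beta}.$$

On the other hand, integration in $u_d$ shows that $c_0-1$ is orthogonal to $\phi$. Thus

$$\int(c-1)\phi=\eta2^{-k}H^s\gtrsim h^sb^{-s}.$$

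Since $\beta>1$, we can fix $b$ so large that $\int(c-f)\phi\ge\eta2^{-k-1}H^s$. As $V(\phi)\lesssim H^{-k}$, inequality (3) gives $\|F-C\|_\infty\gtrsim H^{s+k}$. ∎

## 5. Estimation

Consider $n$ independent observations with continuous margins and copula $C\in\mathcal H(s,L)$, where $s$ and $L$ are known. Let $C_n$ be the empirical measure of the ranks divided by $n$. Let $\bar C_n$ be obtained by spreading each atom uniformly over the cube of side $1/n$ having that atom as its upper corner. Then $\bar C_n$ is a copula and $\|\bar C_n-C_n\|_\infty\le d/n$.

We use the regular dyadic grids, and write $G^{[K]}$ for the measure obtained by averaging $G$ over each cell of level $K$. Put

$$K_*=\lceil\log_2n\rceil,\qquad K_n=\Big\lceil\frac{\log_2n}{2s+d}\Big\rceil,\qquad m=2^{K_n},\qquad\delta_n=\sqrt{m^d/n}.$$

Thus $\delta_n\asymp m^{-s}\asymp n^{-s/(2s+d)}$.

**Algorithm 1 (Estimation with $N$ leaves).**

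1. Let $\mathcal K$ be the set of copulas $G$, uniform on each cell of level $K_*$, such that
$$\omega_K(G)\le2L2^{-sK}\quad(K\le K_*),\qquad\sum_{Q\text{ of level }K_n}|G(Q)-C_n(Q)|\le17\delta_n .$$
2. Choose $\tilde C\in\mathcal K$ minimizing the maximum of $|G-\bar C_n|$ over the vertices of level $K_*$. If $\mathcal K$ is empty, take the independence copula.
3. Apply the construction of Theorem 1 to $\tilde C$, and return the resulting $\hat C\in\mathcal T_N$.

The first two steps form a linear program of size polynomial in $n$ for fixed $d$. The third consists of Carathéodory reductions.

**Theorem 3 (Estimation from ranks).** Uniformly over $C\in\mathcal H(s,L)$, and for any sequence $N=N_n$,

$$\|\hat C-C\|_\infty=O_P\big(n^{-1/2}+N^{-1-s/d}\big),\qquad\|\hat c-c\|_1=O_P\big(n^{-s/(2s+d)}+N^{-s/d}\big).$$

For a fixed $C\in\mathcal H(s,L)$ with $\inf c>0$, if $N/n^{d/(2d+2s)}\to\infty$, then

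$$\sqrt n\,\|\hat C-C_n\|_\infty\longrightarrow0\quad\text{in probability}.$$

*Proof.* We first show that, uniformly over the class,

$$\sum_{Q\text{ of level }K_n}|C_n(Q)-C(Q)|\le\{16+o_P(1)\}\delta_n. \tag{15}$$

Let $P_n$ be the empirical measure of the unobserved sample from $C$. We have $C_n(Q)=P_n(Q')$, where $Q'$ is the corresponding cell of the grid whose interior cuts are the marginal order statistics of ranks $\lfloor ni/m\rfloor$.

Unions of cells of grids with $m$ intervals per coordinate have shatter coefficient $S\le(n+1)^{dm}2^{m^d}$. The Vapnik–Chervonenkis inequality [6, Theorem 12.5] bounds by $8Se^{-nx^2/32}$ the probability that $|P_n-C|$ exceeds $x$ on one of these sets. Take $x=8\delta_n$. Since $m\log n=o(m^d)$, we obtain

$$\sum_Q|P_n(Q')-C(Q')|\le16\delta_n$$

with probability tending to one.

The cuts move by $O_P(n^{-1/2})$. The means of $c$ on $Q$ and $Q'$ therefore differ by $O_P(n^{-s/2})$, uniformly in $Q$. Each interval length of the random grid is a beta variable with mean $1/m+O(1/n)$ and variance $O(1/(mn))$. Hence $\sum_Q|\lambda(Q')-\lambda(Q)|=O_P(\sqrt{m/n})$. Since $c\le1+L$,

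$$\sum_Q|C(Q')-C(Q)|=O_P\big(n^{-s/2}+\sqrt{m/n}\big)=o_P(\delta_n).$$

This proves (15).

It follows that $C^{[K_*]}\in\mathcal K$ with probability tending to one. Copulas are $1$-Lipschitz in each coordinate, so the maximum in step 2 differs from the uniform norm by $O(1/n)$. Therefore

$$\|\tilde C-C\|_\infty\le2\|C_n-C\|_\infty+O(1/n)=O_P(n^{-1/2}).$$

The last bound is uniform, because $\|C_n-C\|_\infty\le(d+1)\|P_n-C\|_\infty+O(1/n)$.

Any copula density is within $2\omega_K$ in $L^1$ of its average at level $K$. The constraints and (15) thus give $\|\tilde c-c\|_1=O_P(m^{-s}+\delta_n)$. Theorem 1 applies to $\tilde C$ with constant $2L$, and the first two assertions follow.

For the last assertion, put $\mathbb C_n=\sqrt n(\bar C_n-C)$. The first partial derivatives of $C$ are continuous. By [18, Proposition 3.1], $\mathbb C_n$ converges weakly in the uniform norm to a Gaussian process with continuous paths.

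Fix a level $J$ and consider

$$G_J=C^{[K_*]}+\bar C_n^{[J]}-C^{[J]}.$$

The perturbation $\bar C_n^{[J]}-C^{[J]}$ has zero margins. Its density is constant on the cells of level $J$ and is uniformly $O_P(n^{-1/2})$. Since $\inf c>0$, $G_J$ is a copula with probability tending to one. The perturbation changes $\omega_K$ only for $K<J$, and then by $o_P(1)$. It changes the sum in step 1 by $o_P(\delta_n)$. Thus $G_J\in\mathcal K$ with probability tending to one, and on that event

$$\sqrt n\,\|\tilde C-\bar C_n\|_\infty\le\|\mathbb C_n^{[J]}-\mathbb C_n\|_\infty+O(n^{-1/2}).$$

The function $\mathbb C_n^{[J]}$ is the multilinear interpolant of $\mathbb C_n$ at level $J$. The first term on the right is therefore at most the modulus of continuity of $\mathbb C_n$ at scale $2^{-J}$. Letting $n\to\infty$ and then $J\to\infty$ gives $\sqrt n\,\|\tilde C-C_n\|_\infty\to0$ in probability. Step 3 adds $O(\sqrt n\,N^{-1-s/d})=o(1)$. ∎

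**Remark 3 (Number of leaves).** By Proposition 2, the two terms involving $N$ in Theorem 3 are unavoidable, uniformly over the class, for any estimator with $N$ leaves. Uniform root-$n$ consistency is thus possible exactly when $N\gtrsim n^{d/(2d+2s)}$. This threshold is below $\sqrt n$ in every dimension, whereas under Hypothesis 1 a checkerboard needs at least a constant times $n^{d/4}$ cells.

With $N\asymp n^{d/(2s+d)}$, the estimator attains the classical density rate $n^{-s/(2s+d)}$. When $\inf c>0$, it also has the limiting process of the empirical copula.

## 6. Conclusion

Tree copulas with $N$ leaves approximate the members of a Hölder ball at the exact worst-case rate $N^{-1-s/d}$. They approximate nondegenerate Gaussian, Student and Clayton copulas at the exact rate $N^{-1-1/d}$. For smooth nondegenerate densities, grids and population least-squares weights are limited to $N^{-2/d}$, and mixing trees does not lift this limit. For smooth positive densities, suitable breakpoints and weights are accurate for the density and the distribution function at once.

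These are results in fixed dimension. We have not optimized the dependence of the constants on $d$, and Algorithm 1 is not designed for speed. Two questions remain open. The first is whether the exponent in Proposition 5, with the smallest admissible $k$, is attained. The second is whether a greedy splitting rule, such as those of [11] and [7], can be modified to reach the rates obtained here.

## References

[1] C. Aistleitner, D. Bilyk, A. Nikolov, Tusnády's problem, the transference principle, and non-uniform QMC sampling, in: Monte Carlo and Quasi-Monte Carlo Methods 2016, Springer, 2018.

[2] J. Beck, Balanced two-colorings of finite sets in the square I, Combinatorica 1 (1981) 327–335.

[3] P. J. Bickel, Y. Ritov, Nonparametric estimators which can be "plugged-in", Ann. Statist. 31 (2003) 1033–1053.

[4] H.-J. Bungartz, M. Griebel, Sparse grids, Acta Numer. 13 (2004) 147–269.

[5] A. Cuberos, E. Masiello, V. Maume-Deschamps, Copulas checker-type approximations: application to quantiles estimation of sums of dependent random variables, Comm. Statist. Theory Methods 49 (2020).

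[6] L. Devroye, L. Györfi, G. Lugosi, A Probabilistic Theory of Pattern Recognition, Springer, 1996.

[7] I. Diakonikolas, J. Li, L. Schmidt, Fast and sample near-optimal algorithms for learning multidimensional histograms, COLT 2018, arXiv:1802.08513.

[8] M. Griebel, S. Knapek, Optimized general sparse grid approximation spaces for operator equations, Math. Comp. 78 (2009) 2223–2257.

[9] I. Kojadinovic, T. Martini, An iterated $I$-projection procedure for solving the generalized minimum information checkerboard copula problem, arXiv:2509.02829.

[10] L. Kuipers, H. Niederreiter, Uniform Distribution of Sequences, Wiley, 1974.

[11] O. Laverny, E. Masiello, V. Maume-Deschamps, D. Rullière, Dependence structure estimation using Copula Recursive Trees, J. Multivariate Anal. 185 (2021), arXiv:2005.02912.

[12] X. Li, P. Mikusiński, H. Sherwood, M. D. Taylor, On approximation of copulas, in: Distributions with Given Marginals and Moment Problems, Kluwer, 1997.

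[13] C. Litterer, T. Lyons, High order recombination and an application to cubature on Wiener space, Ann. Appl. Probab. 22 (2012) 1301–1327.

[14] P. Ram, A. G. Gray, Density estimation trees, in: Proceedings of KDD 2011, 627–635.

[15] M. Rockel, Measures of association for approximating copulas, arXiv:2505.08045.

[16] K. F. Roth, On irregularities of distribution, Mathematika 1 (1954) 73–79.

[17] D. W. Scott, Averaged shifted histograms: effective nonparametric density estimators in several dimensions, Ann. Statist. 13 (1985) 1024–1040.

[18] J. Segers, Asymptotics of empirical copula processes under non-restrictive smoothness assumptions, Bernoulli 18 (2012) 764–782.

[19] D. C. Spencer, The lattice points of tetrahedra, J. Math. Phys. (MIT) 21 (1942) 189–197.
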